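# Dual Next-Fit in Random Order Beats Its Worst Case for Every Bound on the Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Next-Fit is the greedy online algorithm for bin covering. If no item is larger than $x$, its worst-case ratio is $1/(1+x)$. Fischer and Röglin proved that for $x=1$ it achieves $1/2+\epsilon$ on i.i.d. items. They left open whether the worst-case bound can also be beaten for $x\le 1/2$.

We extend their theorem to every $x\in(0,1]$: for i.i.d. items and for items in random order, the asymptotic ratio is at least $1/(1+x)+cx^2$, where $c>0$ is an absolute constant. The order $x^2$ is optimal. For $x=1/k$ and large integers $k$ we determine both ratios almost exactly. They equal
$$\frac{k+1}{k+2}-e^{-\Theta(\sqrt{k\ln k})},$$
compared with $k/(k+1)$ in the worst case. We do not give a new numerical constant for $x=1$.

## 1 Introduction

An instance of *bin covering* is a list of items with sizes in $[0,1]$. The task is to form as many disjoint groups of total size at least $1$ as possible. The online algorithm Dual Next-Fit (DNF) keeps one bin open and replaces it as soon as it is covered.

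If all sizes are at most $x$, then DNF puts less than $1+x$ into each bin, so its asymptotic ratio is at least $1/(1+x)$. This is tight: let sand of total size just below $1$ alternate with items of size $x$.

Fischer and Röglin [5] showed that for $x=1$ the worst case cannot be approached by i.i.d. items: the ratio is at least $1/2+\epsilon$ for every discrete distribution. Their proof finds a constant probability of wasting at most $1/2$ in a bin, which gives no information when $x\le1/2$. In that range they report no improvement over $1/(1+x)$, even for distributions generated by a single perfectly packed bin.

We prove that randomness helps for every $x$, also in the harder random-order model, and we determine the gain for small items. For $x=1/k$ and large $k$, a random order is worth almost exactly as much as lowering the size bound from $1/k$ to $1/(k+1)$.

### 1.1 Performance Measures

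A *discrete distribution* has finitely many rational sizes, not all zero, and rational probabilities. Let $I_n(F)$ be a list of $n$ independent samples from $F$, and let $\sigma$ be a uniformly random permutation. For $x\in(0,1]$, the *asymptotic expected competitive ratio* and the *random-order ratio* are
$$\mathrm{AECR}_x=\inf_F\ \liminf_{n\to\infty}\frac{\mathbb E\,\mathrm{DNF}(I_n(F))}{\mathbb E\,\mathrm{OPT}(I_n(F))},\qquad 
\mathrm{RR}_x=\liminf_{\mathrm{OPT}(\mathcal I)\to\infty}\frac{\mathbb E\,\mathrm{DNF}(\sigma(\mathcal I))}{\mathrm{OPT}(\mathcal I)} .$$
Here $F$ ranges over discrete distributions and $\mathcal I$ over lists, both with sizes at most $x$.

### 1.2 Related Work

DNF is due to Assmann et al. [1]. Csirik et al. [4] analysed it for uniform sizes by renewal theory. Kenyon [8] introduced the random-order ratio. Christ et al. [2] proved $\mathrm{RR}_1\le 4/5$ and studied restricted sizes in the worst case.

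The closest work is [5]. It proves $1/2+\epsilon\le\mathrm{AECR}_1\le2/3$, and it obtains the lower bound $1/(1+x^2+(1-x)^2)$ for $x\ge 1/2$ from Lorden's inequality [9]. At $x=1/2$ this is the worst-case ratio. Fischer and Röglin [6] later proved $\mathrm{RR}_1>1/2$; see also [7]. We know of no earlier general lower bound above $1/(1+x)$ for any $x\le1/2$.

From [5] we take the reduction to perfect packings, the use of Lorden's inequality, and the idea of building bad instances from many separated scales. Cutting a random order into short windows goes back to Coffman et al. [3].

### 1.3 Definitions and Notation

We rescale so that items have size at most $1$ and a bin needs total size $L=1/x$. A *pattern* is a finite multiset of sizes in $(0,1]$ with sum $L$. A *system of width $L$* is a finitely supported probability distribution on patterns. We regard it as a family of patterns indexed by $[0,1]$, so that any fraction of a pattern type can be deleted.

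Each item of each pattern arrives according to a Poisson process with intensity $dt\,du$, where $t$ is time and $u$ is the index. Let $\nu$ be the resulting rate measure on sizes, so that $\int y\,d\nu=L$. Let $Y_t$ be the total size that has arrived by time $t$, and set
$$T=\min\{t:Y_t\ge L\},\qquad R=Y_T-L\in[0,1),\qquad \Delta=1-\mathbb E R>0 .$$
Thus $\Delta$ is the expected saving per bin compared with the worst case. Wald's identity gives $L\,\mathbb ET=L+1-\Delta$.

We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript indicates otherwise.

### 1.4 Outline and Our Results

Section 2 collects probabilistic tools. Section 3 reduces both performance measures to bounds on $\Delta$. Section 4 proves the following results, each for both measures.

- For every $x\in(0,1]$, the ratio is at least $\frac1{1+x}+cx^2$ (Theorem 2).
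- As $x\to0$, one can take $c=1-o(1)$. Unless $1/x$ is slightly above an integer, the ratio is $\frac{\lceil1/x\rceil+1}{\lceil1/x\rceil+2}-o(x^2)$ (Theorem 3).
- For all sufficiently large integers $k$ (Theorems 1 and 4),
$$\frac{k+1}{k+2}-e^{-\sqrt{k\ln k}/20}\ \le\ \mathrm{RR}_{1/k}\ \le\ \mathrm{AECR}_{1/k}\ \le\ \frac{k+1}{k+2}-e^{-4\sqrt{k\ln k}} .$$

The idea behind the lower bounds is as follows. If $\Delta$ is small, then DNF almost always collects a fixed number $K$ of nearly maximal items, just misses the threshold, and wastes one more item. Since patterns sum to exactly $L$, there must also be items that make up for these small shortfalls. A sufficiently large one arrives in time with probability about $1/(K+1)$.

## 2 Basic Statements

Lorden's inequality [9] states that a random walk with i.i.d. non-negative steps $X$ overshoots a level by at most $\mathbb EX^2/\mathbb EX$ in expectation. In our notation it reads
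$$\int y(1-y)\,d\nu\le L\Delta. \tag{1}$$

We also use the following standard facts.

- *Bennett's inequality.* A sum of independent centred variables, each at most $b$, with total variance $s^2$ is at least $t>0$ with probability at most $(es^2/(bt))^{t/b}$.
- *Mecke's formula.* The expected number of points of a Poisson process with a given property is the integral, against the intensity, of the probability that an inserted point has that property.
- *Gamma variables.* A sum $\tau$ of $n$ i.i.d. exponentials satisfies $\mathbb E|\tau-\mathbb E\tau|=\Omega(\mathbb E\tau/\sqrt n)$ and $\mathbb P[\tau\ge(1+s)\mathbb E\tau]\le e^{-n(s-\ln(1+s))}$ for $s\ge0$.

For such a $\tau$, Jensen's inequality shows that
$$\mathbb E[Z\mid\tau]=b\tau+\text{const},\ \ b\ge 0\quad\Longrightarrow\quad \mathbb E|Z-\mathbb EZ|=\Omega(b\,\mathbb E\tau/\sqrt n). \tag{2}$$

The next lemma says that if a sum with non-negative drift is rarely non-negative, then it is tiny compared with its largest upward step. The proof is a stopping argument in the style of Ottaviani and Hoffmann-Jørgensen.

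**Lemma 1.** *Consider a Poisson stream with finitely many item types, each with a real weight at most $y$, where $y\ge0$. Some types, of positive total rate, are* counted, *and all other types have non-negative weight. Suppose that the expected weight per unit time is non-negative. Let $Z_n$ be the weight arriving strictly before the $(n+1)$-st counted item. If $p=\mathbb P[Z_K\ge0]\le1/8$, then*
$$\mathbb E(Z_n)_-\le\mathbb E(Z_n)_+\le4py\qquad(0\le n\le K).$$

*Proof.* We have $Z_0\ge0$, and $(Z_n)$ has independent increments with non-negative mean. Hence $\mathbb E(Z_n)_-\le\mathbb E(Z_n)_+\le m:=\mathbb E(Z_K)_+$. We may assume $m>0$.

Let $\mathcal E$ be the event that the running weight exceeds $2m$ before the $(K+1)$-st counted arrival. When this first happens, the running weight is at most $2m+y$, and the remaining part $U$ of $Z_K$ is conditionally distributed as some $Z_n$ with $n\le K$. By Markov's inequality, $U\ge-2m$ with conditional probability at least $1/2$. Therefore $\mathbb P[\mathcal E]\le2p$. Moreover,
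$$(Z_K)_+\le2m\,\mathbf 1_{\{Z_K\ge0\}}+(y+U_+)\mathbf 1_{\mathcal E}.$$
Taking expectations gives $m\le2mp+2p(y+m)$, and so $m\le4py$. ∎

We need some further notation for integral width $L=k$. Every pattern then has at least $k$ items. Call its $k$ largest items *main items* and the others *fillers*. The *deficit* of a main item is $1$ minus its size. In each pattern, the deficits and the fillers have the same sum.

Main items arrive at rate $k$. Let $\tau$ be the time of the $(k+1)$-st main arrival, $S_n$ the sum of the first $n$ deficits, and $V$ the total size of the fillers before $\tau$. The deficits are independent of $\tau$ and of the filler stream. If $N^*$ is the number of main arrivals in $[0,T]$, then
$$\Delta=k+1-\mathbb EN^*,\qquad N^*\le k\iff V\ge S_k. \tag{3}$$

A set of fillers of total rate $u$ has no arrival before $\tau$ with probability $G(u)=(1+u/k)^{-(k+1)}$. We define
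$$\Phi(u)=\int_u^1(1-t)^k\,|G'(t)|\,dt=\frac1{k+1}\Bigl(\frac{1-u}{1+u/k}\Bigr)^{k+1}.$$
For large $k$ we have $1/2\le|G'|\le2$ on $[0,1/4]$.

## 3 Connection between Systems and the Two Performance Measures

**Lemma 2.** *Let $L=1/x$, and let $\Delta^*$ be the infimum of $\Delta$ over all systems of width $L$. Then*
$$\mathrm{AECR}_x\ge\mathrm{RR}_x\ge\frac{L}{L+1-\Delta^*}.$$
*Conversely, $\mathrm{AECR}_x\le L/(L+1-\Delta)$ for every system of width $L$ with rational sizes and probabilities.*

*Proof.* The first inequality follows by conditioning on the multiset of sampled items [8, 5]. For the last claim, normalize $\nu$ and divide all sizes by $L$. The result is a perfect-packing distribution, and its ratio is $1/(1+\mathbb ER/L)$ by [5, Section 2] and Wald's identity.

It remains to bound $\mathrm{RR}_x$. DNF finds the maximum number of disjoint blocks of consecutive items that each cover a bin, so shrinking items cannot help it. Given a list with $\mathrm{OPT}=n$, we may therefore assume that after rescaling it is a union of $n$ patterns. With probability $1/n$ each, these patterns form a system.

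Give every item an independent uniform arrival time in $[0,n]$. Fix small $s,\eta>0$ and an integer $q$, and put $t=qs$. Cut $[0,n]$ into $\lfloor n/t\rfloor$ windows, each made of $q$ slots of length $s$.

We couple one window with the stream of the system slowed down by the factor $1-\eta$. In that stream, each item has a Poisson number of copies with mean $(1-\eta)t/n$, generated at independent uniform times.

- If an item has a copy, put the real item into the slot of the first generated copy. Call its other copies *extra*.
- Otherwise, with a suitable probability, put the real item into a uniformly random slot and call it *spare*. Choose this probability so that the item lies in the window with total probability $t/n$.

Fix a slot and list the items by non-increasing size. Let $\zeta_i$ be the indicator that item $i$ is spare in this slot, minus the number of its extra copies in the slot. The $\zeta_i$ are i.i.d., with $\mathbb P[\zeta_i=1]\ge\eta s/n$ and $\mathbb E(\zeta_i)_-\le(t/n)^2$.

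Extend this sequence to an infinite one and discard its zeros. The variables $1-\zeta_i$ are then i.i.d. and non-negative, with mean $O_{s,\eta,q}(1/n)$. A negative prefix sum of the $\zeta_i$ forces a prefix average of the $1-\zeta_i$ above $1$. By the maximal inequality for averages, this has probability $O_{s,\eta,q}(1/n)$. If no prefix sum is negative, summation by parts shows that the slot contains at least as much real size as Poisson size.

If the slowed stream closes bins only at the ends of slots, one bin takes expected time at most $\mathbb ET/(1-\eta)+s$. At most $q$ bins are closed in a window. Wald's identity and a union bound over the slots therefore give
$$\mathbb E\,\mathrm{DNF}\ge\Bigl\lfloor\frac nt\Bigr\rfloor\Bigl(\frac{t}{\mathbb ET/(1-\eta)+s}-1-O_{s,\eta,q}(1/n)\Bigr).$$
The error term does not depend on the number of items. Use $\mathbb ET\le(L+1-\Delta^*)/L$, and let $n\to\infty$, then $q\to\infty$, and then $s,\eta\to0$. ∎

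## 4 Upper and Lower Bounds for Dual Next-Fit with Bounded Item Sizes

### 4.1 The Upper Bound

We adapt the multi-scale instance of [5] to width $k$ and replace its lowest scales by sand.

**Theorem 1.** *For all sufficiently large integers $k$,*
$$\mathrm{RR}_{1/k}\le\mathrm{AECR}_{1/k}\le\frac{k+1}{k+2}-e^{-4\sqrt{k\ln k}}.$$

*Proof.* Choose a rational $u$ between $2.5\sqrt{\ln k/k}$ and $3\sqrt{\ln k/k}$, and large integers $q$ and $1/\eta$. The system has the following patterns.

- For each *level* $l=1,\dots,q$, with probability $u/q$: $k$ items of size $1-\eta^l$ and one filler of size $k\eta^l$.
- With probability $1-u$: $k$ items of size $1-d$, where $d=\eta^{q+1}$, and $k/\eta$ grains of sand of size $\eta d$.

Let $\eta\to0$ with $k,q,u$ fixed. Eventually $N^*\le k+1$ always holds, and $N^*<k$ has vanishing probability. So (3) gives $\Delta=\mathbb P[V\ge S_k]+o(1)$. Up to events of vanishing probability, $V\ge S_k$ can happen in only two ways.

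1. A filler of some level arrives before $\tau$, and none of the first $k$ main items has a smaller level than the smallest such level.
2. All of the first $k$ main items have deficit $d$, and the sand reaches $kd$. The amount of sand divided by $kd$ tends to $(1-u)\tau$ in probability, so this requires $\tau\ge1+u$.

As $q\to\infty$, the probability of the first case is a Riemann–Stieltjes sum converging to $\Phi(0)-\Phi(u)$. The second case has probability at most $(1-u)^kk^{-3}$ by the Gamma tail bound. Since $\Phi(u)\ge(1-u)^k/(2k)$, suitable $q$ and $\eta$ give
$$\Delta\le\frac1{k+1}-\frac{(1-u)^k}{4k}.$$

The function $\Delta\mapsto k/(k+1-\Delta)$ has value $\frac{k+1}{k+2}$ at $\Delta=\frac1{k+1}$, and its derivative lies in $[\frac1{4k},\frac1k]$. Since $(1-u)^k=e^{-ku-O(\ln k)}$, the claim follows from Lemma 2. ∎

Taking $k=\lceil1/x\rceil$ shows that $\mathrm{AECR}_x\le\frac1{1+x}+O(x^2)$. So the order of the gain in the next theorem is optimal.

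### 4.2 Lower Bounds for an Arbitrary Maximum Size

**Theorem 2.** *There is an absolute constant $c>0$ such that for every $x\in(0,1]$,*
$$\mathrm{AECR}_x\ge\mathrm{RR}_x\ge\frac1{1+x}+cx^2 .$$

**Theorem 3.** *As $x\to0$, we have $\mathrm{RR}_x\ge\frac1{1+x}+(1-o(1))x^2$. Moreover, there is an absolute constant $C_0$ such that, along all $x\to0$ for which the fractional part of $1/x$ is $0$ or at least $C_0\sqrt x$, both $\mathrm{RR}_x$ and $\mathrm{AECR}_x$ equal*
$$\frac{\lceil1/x\rceil+1}{\lceil1/x\rceil+2}-o(x^2).$$

Both theorems rest on two lemmas about systems with
$$\Delta\le\varepsilon\le3/L,\qquad\varepsilon\text{ sufficiently small}. \tag{4}$$
In these lemmas, $o(\cdot)$ refers to $\varepsilon\to0$ and is uniform over $L\ge1$ and over all systems satisfying (4).

Call an item *large* if its size exceeds $1/2$, and *small* otherwise. Let $\mu$ be the rate of large items, $\tau_n$ the time of the $n$-th large arrival, and $N$ the number of large arrivals in $[0,T]$.

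**Lemma 3.** *Under (4) there is an integer $K\ge1$ with the following properties.*

1. *$K=L+O(L\varepsilon)$, $\ K\ge L-O(\sqrt\varepsilon)$, and $j:=\mu-K=O(\varepsilon)$.*
2. *$\mathbb E|Y_{\tau_K}-L|=O(\varepsilon)$, and the small items have total size $O(\sqrt\varepsilon)$ per unit time in expectation.*
3. *$p:=\mathbb P[N\le K]=O(\varepsilon)$ and $\mathbb E(N-K-1)_+=O(\varepsilon^{3/2})$.*

For $\delta>0$, let $n_\delta$ be the number of items larger than $\delta$ in a random pattern. Put $a^+=\mathbb E(n_\delta-K)_+$ and $a^-=\mathbb E(K-n_\delta)_+$.

**Lemma 4.** *There is an absolute $\delta_0\in(0,1/8]$ with the following property. Fix $\delta\in(0,\delta_0]$ and $A\ge1$. If (4) holds and $\varepsilon$ is small enough in terms of $\delta$ and $A$, then $a^-=O(\delta\varepsilon)$, $\ a^+=O(\varepsilon)$, and*
$$j+p\ge\int_0^{A\varepsilon}e^{-(K+5)u}\,du-O(\delta\varepsilon)-o(\varepsilon).$$

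We first derive the theorems and then prove the lemmas.

*Proof of Theorem 2.* By Lemma 2 it suffices to show that $L\Delta$ is bounded away from zero over all systems of all widths. Suppose that $L\Delta\to0$ along a sequence of systems, and take $\varepsilon=\Delta$. Then $K\varepsilon\to0$. Lemma 4 with $\delta=\delta_0$ eventually gives $j+p\ge(A-O(1))\varepsilon$ for every fixed $A$. For large $A$ this contradicts $j+p=O(\varepsilon)$. ∎

*Proof of Theorem 3.* If $\Delta>3/L$, then $(1-\Delta)/L\le1/(L+2)\le1/(\lceil L\rceil+1)$.

Otherwise take $\varepsilon=3/L$. Since $A$ and $\delta$ are arbitrary, Lemma 4 gives $j+p\ge(1-o(1))/K$ as $L\to\infty$. By Wald's identity and Lemma 3,
$$(K+j)\Bigl(1+\frac{1-\Delta}L\Bigr)=\mathbb EN\le K+1-p+O(\varepsilon^{3/2}).$$
Therefore
$$\frac{1-\Delta}{L}\le\frac{1-j-p+O(\varepsilon^{3/2})}{K+j}\le\frac1{K+1}+o(L^{-2}). \tag{5}$$

Since $K\ge L-O(\sqrt x)$, Lemma 2 gives the first claim. Under the condition on the fractional part, the integer $K$ is at least $\lceil L\rceil$. This gives the lower bound in the second claim. The upper bound is Theorem 1 with $k=\lceil L\rceil$. ∎

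*Proof of Lemma 3.* Write $Y_{\tau_n}=n+W_n$. Then $W_n$ is a random walk with steps $\xi=X-d$. Here $X$ is the small size arriving between two large items, and $d\in[0,1/2)$ is $1$ minus the size of the next large item. The variables $X$ and $d$ are independent. By (1) we have $\int\min(y,1-y)\,d\nu\le2L\varepsilon$. Hence
$$\mu=L(1+O(\varepsilon)),\qquad\mathbb EX+\mathbb Ed=O(\varepsilon).$$

*Concentration modulo 1.* Let $M=\min\{n:n+W_n\ge L\}$ and $\ell=\lceil L\rceil$. Then $\mathbb EM\le\mathbb EN+1=O(L)$ and $|M-L|\le1+\sum_{i\le M}|\xi_i|$. Applying Wald's identity twice gives
$$\mathbb E|M-\ell|=O(1),\qquad\mathbb E|W_M-W_\ell|\le\mathbb E|\xi|\cdot\mathbb E|M-\ell|=O(\varepsilon).$$
With probability at least $1-2\varepsilon$ we have $R\ge1/2$. In that case a large item closes the bin, so $N=M$ and $W_M=L+R-M$. As $\mathbb E(1-R)\le\varepsilon$, it follows that
$$\mathbb E\operatorname{dist}(W_\ell-L,\mathbb Z)=O(\varepsilon). \tag{6}$$

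*The variance.* By (6), $|\mathbb Ee^{2\pi iW_\ell}|\ge1-O(\varepsilon)$. So both $|\mathbb Ee^{2\pi id}|$ and $|\mathbb Ee^{2\pi iX}|$ are at least $1-O(\varepsilon/L)$. Let $s=\mu^{-1}\int_{y\le1/2}y^2\,d\nu$. Since $1-\cos2\pi z\ge8z^2$ for $|z|\le1/2$, we have
$$1-|\mathbb Ee^{2\pi id}|^2\ge16\operatorname{Var}d,\qquad
|\mathbb Ee^{2\pi iX}|=\Bigl|1+\frac1\mu\int_{y\le1/2}(1-e^{2\pi iy})\,d\nu\Bigr|^{-1}\le\frac1{1+8s}.$$
Also $\operatorname{Var}X=s+(\mathbb EX)^2$ and $\varepsilon^2\le3\varepsilon/L$. Hence $\operatorname{Var}\xi=O(\varepsilon/L)$.

*The choice of $K$.* Let $K$ be the integer nearest to $L-\mathbb EW_\ell$. The variance bound and (6) give $\mathbb E(W_\ell+K-L)^2=O(\varepsilon)$. Since $|z|\le\operatorname{dist}(z,\mathbb Z)+2z^2$, we obtain
$$\mathbb E|W_\ell+K-L|=O(\varepsilon). \tag{7}$$
In particular $K=L+O(L\varepsilon)$, so $K\ge1$ and $|K-\ell|=O(1)$. Thus (7) remains true with $\ell$ replaced by $K$, $K+1$ or $M$.

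The case $K$ says $\mathbb E|Y_{\tau_K}-L|=O(\varepsilon)$. Together with $\mathbb EY_{\tau_K}=KL/\mu$, this gives $j=O(\varepsilon)$. The case $M$ gives $p=O(\varepsilon)$, because $R\ge1/2$ and $|W_M+K-L|<1/2$ imply $N>K$.

Apply (2) to $W_\ell$ and $\tau_\ell$. With (7), this yields $\sqrt\ell\,\mathbb EX=O(\varepsilon)$, and so $\ell\,\mathbb EX=O(\sqrt\varepsilon)$. This bounds the small size per unit time. It also gives $L-K\le\mathbb EW_\ell+O(\varepsilon)\le O(\sqrt\varepsilon)$.

*The upper tail of $N$.* Let $Q=L-K-W_{K+1}$. At time $\tau_{K+1}$ the bin is uncovered only if $Q>1$, and it then lacks $Q-1$. By Wald's identity, it receives at most $\mu Q/L\le2Q$ further large items in expectation.

We have $\mathbb EQ=O(\varepsilon)$. The variable $Q-\mathbb EQ$ is a sum of independent centred terms, each at most $0.55$, with total variance $O(\varepsilon)$. Bennett's inequality bounds its tail at $t\ge0.9$ by $(O(\varepsilon)/t)^{t/0.55}$. Hence $\mathbb E[Q;Q>1]=O(\varepsilon^{3/2})$. ∎

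*Proof of Lemma 4.* Let $\kappa=L/K=1+O(\varepsilon)$. Give a large item of size $y$ the weight $y-\kappa$, and an item of size $y\le\delta$ the weight $y$. Set aside the *middle* items, whose sizes lie in $(\delta,1/2]$, and let $\lambda$ be their rate. All weights are at most $\delta$, and each pattern has total weight at least $\kappa(K-n_\delta)$.

Let $Z$ be the weight arriving before $\tau_{K+1}$, and let $p_0=\mathbb P[Z\ge0]$. Whenever we use Lemma 1 in this proof, the counted items are the large ones.

*Step 1: middle items.* We have $N\le K$ if $Z\ge0$. The same holds if $-\delta\le Z<0$ and a middle item arrives before $\tau_{K+1}$. By Lemma 3, $\mathbb P[-\delta\le Z<0]=1-o(1)$ and $\lambda=o(1)$.

The middle stream is independent of $(Z,\tau_{K+1})$. Also $\mathbb E\tau_{K+1}\ge1-o(1)$ and $\mathbb E\tau_{K+1}^2=O(1)$. Therefore
$$p\ge p_0+\mathbb E[1-e^{-\lambda\tau_{K+1}};-\delta\le Z<0]\ge p_0+(1-o(1))\lambda .$$
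In particular $\lambda=O(\varepsilon)$. Since $j+\lambda=a^+-a^-$, there is an absolute $C_1$ such that
$$a^+-a^-\le C_1\varepsilon,\qquad j+p\ge p_0+a^+-a^--o(\varepsilon). \tag{8}$$

*Step 2: deleting patterns.* Delete any set of patterns whose large items have total rate $r\le A'K\varepsilon$, where $A'$ is fixed. Let $\tau'_n$ be the time of the $n$-th large item in the remaining stream, and $Z'_n$ the weight of that stream before $\tau'_{n+1}$.

If no deleted large item arrives before $\tau'_{K+1}$, then $Z\ge Z'_K$. So $p_0\ge\mathbb E[e^{-r\tau'_{K+1}};Z'_K\ge0]$. The variable $r\tau'_{K+1}$ has mean $O_{A'}(1)$ and variance $O(r^2/K)=O_{A'}(\varepsilon)$. Chebyshev's inequality and $p_0\le p=O(\varepsilon)$ give
$$\mathbb P[Z'_K\ge0]=O_{A'}(\varepsilon). \tag{9}$$

*Step 3: patterns with $n_\delta<K$ are rare.* Delete patterns with $n_\delta>K$ until they account for an amount $\min\{a^+,(C_1+1)\varepsilon\}$ of $a^+$. Each such pattern has at most $(K+1)(n_\delta-K)$ large items. So (9) holds with an absolute constant.

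By (8), the remaining stream has expected weight at least $\kappa\min\{a^-,\varepsilon\}$ per unit time. Lemma 1 yields
$$\tfrac12\min\{a^-,\varepsilon\}\le\mathbb EZ'_K=O(\delta\varepsilon).$$
If $\delta_0$ is small enough, this forces $a^-=O(\delta\varepsilon)$. Then $a^+=O(\varepsilon)$ by (8).

*Step 4: ordering the patterns.* Now delete all patterns with $n_\delta>K$. Every remaining pattern has at most $K$ large items and non-negative total weight. It does not consist of middle items only, since $K<2L$. Choose an item of maximum weight as its *leader*. Re-index the remaining patterns by $u\ge0$ so that the leader weight $y(u)\ge0$ is non-increasing.

Fix $u\le A\varepsilon$, and let primes refer to the stream of patterns with index greater than $u$. The *blockers* are the large items outside this stream and the leaders with index less than $u$. Their rate is $r\le(K+1)(a^++u)=O_A(1)$. By (9), Lemma 1 and Markov's inequality, the event
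$$\mathcal G_u=\{\min(Z'_{K-1},Z'_K)\ge-y(u)\}$$
has probability $1-o(1)$, uniformly in $u$.

Suppose that $\mathcal G_u$ holds, that a leader with index $u$ arrives before $\tau'_K$, and that no blocker arrives before $\tau'_{K+1}$.

- If the leader is small, then $\tau_{K+1}=\tau'_{K+1}$ and $Z\ge Z'_K+y(u)\ge0$.
- If the leader is large, then $\tau_{K+1}=\tau'_K$ and $Z\ge Z'_{K-1}+y(u)\ge0$.

In both cases, $u$ is the smallest index of a leader arriving before $\tau_{K+1}$. So at most one arrival has this property, and Mecke's formula gives
$$p_0\ge\int_0^{A\varepsilon}\mathbb E\bigl[\tau'_Ke^{-r\tau'_{K+1}};\mathcal G_u\bigr]\,du .$$

By Cauchy–Schwarz, dropping $\mathcal G_u$ changes the integrand by $o(1)$. Large items in the primed stream have rate $\mu'=K(1+o(1))$, so
$$\mathbb E\bigl[\tau'_Ke^{-r\tau'_{K+1}}\bigr]=\frac K{\mu'}\Bigl(1+\frac r{\mu'}\Bigr)^{-(K+2)}\ge e^{-(K+5)(a^++u)}-o(1).$$
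Here we used $(K+1)(K+2)/K\le K+5$. The shift by $a^+$ lowers the integral by at most $(1-e^{-(K+5)a^+})/(K+5)\le a^+$. Hence
$$p_0+a^+\ge\int_0^{A\varepsilon}e^{-(K+5)u}\,du-o(\varepsilon).$$
Together with (8) and Step 3, this proves the lemma. ∎

### 4.3 An Improved Lower Bound for Items of Size at Most $1/k$

**Theorem 4.** *For all sufficiently large integers $k$,*
$$\mathrm{AECR}_{1/k}\ge\mathrm{RR}_{1/k}\ge\frac{k+1}{k+2}-e^{-\sqrt{k\ln k}/20}.$$

Let $\bar u=\frac1{20}\sqrt{\ln k/k}$. By Lemma 2, it suffices to prove $\Delta\ge\frac1{k+1}-e^{-k\bar u}$ for every system of width $k$. We will group the fillers by scale and show that fillers of comparable size save DNF a factor of order $k$ more than they can cost it.

We may assume $\Delta\le\frac1{k+1}$, and we take $\varepsilon=3/k$. Lemma 3 gives $K\ge k$, and (5) gives $K\le k$. So $K=k$. We use Lemma 4 with a small absolute constant $\delta$, chosen at the end, and we let $k$ be large in terms of $\delta$.

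Put $P=\mathbb P[V\ge S_k]$. Large fillers have rate at most $a^+$. If none of them arrives before $\tau$, then $V\ge S_k$ implies $N\le k$. Hence, for an absolute constant $C_2$,
$$P\le p+2a^+\le C_2/k. \tag{10}$$

For $i\ge0$, define the following quantities.

- $u_i$ is the rate of fillers larger than $2^{-i}$.
- $v_i\le u_i$ is the fraction of patterns containing such a filler.
- $B_i$ is the expected total size per unit time of fillers of size at most $2^{-i}$, and $h_i=2^iB_i$.

The difference $u_i-v_i$ is non-decreasing in $i$. With probability $(1-v_i)^k$, the first $k$ main items avoid the patterns counted by $v_i$. Given this, $S_k$ has mean at most $B_i/(1-v_i)$. So for $v_i\le1/2$ and $z>0$,
$$\mathbb P[S_k\le z]\ge(1-v_i)^k(1-2B_i/z). \tag{11}$$

Fix the absolute constants $D=\max\{4,C_2+1\}$ and $C=16D$.

**Lemma 5.** *Let $k$ be large and $u_i\le\bar u$. If $h_i=0$ or $h_i>C/k$, then*
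$$\mathbb P[V\ge S_k\text{ and no filler larger than }2^{-i}\text{ arrives before }\tau]\ge D(1-v_i)^k/k .$$

We prove the lemma after the theorem.

*Proof of Theorem 4.* At time $\tau$ the bin lacks at most $(S_{k+1}-1)_+$. By Wald's identity and symmetry,
$$\mathbb E(N^*-k-1)_+\le\mathbb E[S_{k+1};S_{k+1}>1]=(k+1)\,\mathbb E[d;S_k>1-d],$$
where $d$ is a deficit independent of $S_k$. We have $\mathbb P[d\ge1-\delta]=a^-/k$, $\ \mathbb Ed=h_0/k$ and $\mathbb P[S_k>\delta]\le h_0/\delta$. Thus (3) gives
$$\Delta\ge P-2a^--2h_0^2/\delta. \tag{12}$$

*Scales.* Let $I$ be the first index with $u_I>\bar u$, or $h_I=0$, or $h_I>C/k$. Lemma 5 and (10) show that $I\ge1$. For $i<I$, let $m_i=u_{i+1}-u_i$ be the rate of fillers with size in $(2^{-i-1},2^{-i}]$. Then
$$m_i\le2h_i\le2C/k,\qquad h_{i+1}\le2h_i\le 2C/k,\qquad h_i\le m_i+h_{i+1}/2 .$$
In particular $u_I\le1/4$. Define
$$m_I=1/k,\qquad\omega_i=(1-u_i)^k,\qquad\Lambda=\sum_{i\le I}\omega_im_i^2 .$$

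For $i<I$, let $i'\in[i,I]$ be the first index with $m_i+\dots+m_{i'}\ge1/k$. For $i\le l\le i'$ we have $u_l-u_i<1/k$, and hence $\omega_l\ge\omega_i/5$. Also $h_{i'}\le2C(m_i+\dots+m_{i'})$. Iterating $h_l\le m_l+h_{l+1}/2$ therefore gives
$$h_i\le(2C+1)\sum_{l=i}^{i'}2^{i-l}m_l .$$
By Cauchy–Schwarz and summation over $i$,
$$h_0^2\le\sum_{i<I}\omega_ih_i^2=O(\Lambda). \tag{13}$$

Let $J$ be the index $i'$ belonging to $i=0$, and put $w=u_J-v_J<1/k$. Cauchy–Schwarz also gives
$$\Lambda\ge\frac1{5k^2(J+1)}. \tag{14}$$

*Bounding $a^-$.* Consider a pattern with $s=k-n_\delta\ge1$. Its fillers have size at most $\delta$ and total size at least $s/2$. So either its fillers of size at most $2^{-J}$ sum to at least $s/4$, or it has at least $s/(4\delta)\ge1+s/(8\delta)$ fillers larger than $2^{-J}$. Averaging over patterns gives $a^-\le4B_J+8\delta w$.

We have $B_J=O(2^{-J}/k)$, and Lemma 4 gives $a^-=O(\delta/k)$. Since $(J+1)\min\{\delta,2^{-J}\}=O(\sqrt\delta)$, inequality (14) yields
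$$a^-\le O(\sqrt\delta\,k\Lambda)+8\delta w. \tag{15}$$

*Bounding $P$.* For $i<I$, the largest filler before $\tau$ lies in $(2^{-i-1},2^{-i}]$ with probability $g_i=G(u_i)-G(u_{i+1})\le4h_i$. If in addition $S_k\le2^{-i-1}$, then $V\ge S_k$. These events are disjoint from each other and from the event in Lemma 5 for the index $I$. Put
$$q_i=g_i\omega_i(1-4h_i)\quad(i<I),\qquad q_I=4\omega_I/k .$$
We have $(1-v_i)^k\ge\omega_i$ for all $i\le I$, and $(1-v_i)^k\ge(1+kw)\omega_i$ for $J\le i\le I$. So (11) and Lemma 5 give
$$P\ge\sum_{i=0}^Iq_i+kw\sum_{i=J}^Iq_i-e^{-k\bar u}. \tag{16}$$
The last term covers the case $u_I>\bar u$. There Lemma 5 does not apply, but $(1+kw)q_I\le e^{-k\bar u}$.

For $i<I$, the bound $km_i\le2C$ gives
$$g_i\omega_i-\bigl(\Phi(u_i)-\Phi(u_{i+1})\bigr)\ge\frac{\omega_i}2\int_0^{m_i}(1-e^{-kt})\,dt\ge c_1k\,\omega_im_i^2$$
for an absolute $c_1\in(0,1)$. Similarly, $q_I-\Phi(u_I)\ge k\,\omega_Im_I^2$. Telescoping and using (13), we obtain
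$$\sum_{i=0}^Iq_i\ge\frac1{k+1}+(c_1k-O(1))\Lambda,\qquad\sum_{i=J}^Iq_i\ge\frac{\Phi(u_J)}2\ge\frac1{8k}.$$

Combining these bounds with (12), (13), (15) and (16) gives
$$\Delta\ge\frac1{k+1}-e^{-k\bar u}+\bigl(c_1k-O(\sqrt\delta\,k)-O(1/\delta)\bigr)\Lambda+\Bigl(\frac18-16\delta\Bigr)w .$$
None of the constants depends on $\delta$. If we first choose $\delta$ small and then $k$ large, the last two terms are non-negative. ∎

*Proof of Lemma 5.* Write $u,v,B$ for $u_i,v_i,B_i$. If $B=0$, then $S_k=0$ with probability at least $(1-v)^k$, and the claim follows from $G(u)\ge1/2$. So assume $B>2^{-i}C/k$. Let $\lambda$ be the rate of fillers with size in $[4B,2^{-i}]$.

Suppose first that $\lambda\ge8D/k$. The largest filler before $\tau$ lies in this interval with probability at least $G(u)-G(u+8D/k)\ge4D/k$. By (11), $\mathbb P[S_k\le4B]\ge(1-v)^k/2$. The claim follows by independence.

Now suppose that $\lambda<8D/k$. Call a filler *light* if its size is at most $2^{-i}$ and less than $4B$. Light fillers have expected total size at least $B-2^{-i}\lambda\ge B/2$ per unit time. Form a stream from

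- all light fillers, each weighted by its size, and
- the main items of patterns that have only light fillers, each counted and weighted by minus its deficit.

This stream has non-negative expected weight, and all its weights are at most $4B$. Let $\tau'$ be the time of its $(k+1)$-st counted arrival, and $Z'$ its weight before $\tau'$. By (2),
$$\mathbb EZ'_+\ge\tfrac12\mathbb E|Z'-\mathbb EZ'|=\Omega(B/\sqrt k).$$
Lemma 1 therefore gives $\mathbb P[Z'\ge0]=\Omega(k^{-1/2})$.

The items outside the stream have rate $r\le k(v+\lambda)+u+\lambda=kv+O(1)$. If none of them arrives before $\tau'$ and $Z'\ge0$, then the event in the lemma occurs. By the Gamma tail bound, $\tau'\le1+5\sqrt{\ln k/k}$ except with probability at most $1/k$. Since $v\le\bar u$, the event has probability at least
$$\mathbb E[e^{-r\tau'};Z'\ge0]=\Omega\bigl(k^{-1/2}\,e^{-kv}\,e^{-5k\bar u\sqrt{\ln k/k}}\bigr)=\Omega\bigl(k^{-3/4}e^{-kv}\bigr).$$
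For large $k$ this exceeds $D(1-v)^k/k$. ∎

## 5 Conclusions and Further Research

For every maximum item size, DNF performs strictly better on random inputs than in the worst case. For items of size at most $1/k$ and large $k$, its ratio falls short of $(k+1)/(k+2)$ by a positive amount that is smaller than every power of $1/k$.

Several questions remain. The constant in Theorem 2 and the threshold for $k$ have not been made explicit, and our results do not determine the ratio for small $k$, in particular for $x=1$. The constants $1/20$ and $4$ in the exponents do not match. Finally, Theorem 3 leaves open how the second-order term changes when $1/x$ lies just above an integer.
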